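# Exact Rates for Approachability with Symmetric Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimax loss $V_n$ of Blackwell approachability after $n$ rounds, of which external, swap and $\Phi$-regret are special cases. This loss is at most of order $\sqrt n$. Whether $V_n/\sqrt n$ *converges*, and to what, has been known only for particular families of games.

We prove that the limit exists whenever the loss set is centrally symmetric, and we identify it as the value of an explicit convex variational problem. The sets of actions and of comparators are arbitrary compact convex sets. The main difficulty is that the learner must play near a fixed point of her current comparator, and fixed points can jump. Our proof needs no regularity of these fixed points or of the limit.

We also show that the limit does not exist in general: on an instance without symmetry, $V_n/\sqrt n$ has lower limit zero and a positive upper limit.

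## 1. Introduction

Approachability is a repeated game with vector payoffs, in which a learner tries to bring her average payoff close to a target set. Blackwell (1956) characterised the convex sets for which she can do so, and showed that the distance then decreases like $1/\sqrt n$. The theory has since become a standard route to regret bounds, and there are reductions in both directions between it and online linear optimisation (Abernethy et al., 2011).

Later work asks for the optimal rate of a given instance. Mannor & Perchet (2013) study when the distance is of order $1/n$ and when it is of order $1/\sqrt n$. Dann et al. (2024) consider the leading constant. They define the rate of an instance as the limit of $V_n/\sqrt n$, where $V_n$ is the minimax cumulative loss, and show that the classical reduction does not preserve it.

The existence of this limit is itself an old question. By duality, it is the question of the second-order term in the value of repeated games with incomplete information. There it goes back to Mertens & Zamir (1976), and Sandomirskiy (2018) records it as open for a wide class of games. We show that the answer is negative in general, and we determine the limit for all instances with symmetric losses.

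### 1.1. Approachability instances

An instance consists of non-empty compact convex sets of actions $X\subset\mathbb R^p$, losses $L\subset\mathbb R^d$ and comparators $Q\subset\mathbb R^{d\times p}$. At stage $t$, **(1)** the learner chooses $x_t\in X$, and **(2)** nature sees $x_t$ and reveals $\ell_t\in L$. The minimax loss for the horizon $n$ is
$$
V_n=\inf_{\text{learner}}\ \sup_{\ell_1,\dots,\ell_n}\ \max_{A\in Q}\ \sum_{t=1}^n\langle \ell_t,Ax_t\rangle .
$$
Bi-affine objectives, as in Dann et al. (2024), take this form after a constant coordinate is appended to $x$ and $\ell$. The distance to a convex cone is obtained by taking for $Q$ the unit ball of the polar cone. The instance is *approachable* if every $A\in Q$ has an $x\in X$ with $\max_{\ell\in L}\langle\ell,Ax\rangle\le0$.

**Assumption 1 (Symmetry).** The instance is approachable and $L=-L$.

Under this assumption we may suppose, after a projection, that $L$ spans $\mathbb R^d$. Then $\|v\|=\max_{\ell\in L}\langle\ell,v\rangle$ is a norm, and approachability means that
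$$
Z(A)=\{x\in X:\ Ax=0\}
$$
is non-empty for every $A\in Q$. In regret minimisation, $Ax=x-\phi(x)$ for a transformation $\phi$, and $Z(A)$ is the set of fixed points of $\phi$.

We write $|\cdot|$ for the Euclidean and Frobenius norms, and scale $X$, $L$ and $Q$ so that they lie in the unit balls. We denote by $\operatorname{ri}Q$ the relative interior of $Q$, by $E$ the span of $Q-Q$, and by $m$ its dimension. We suppose that $m\ge1$, since otherwise $V_n=0$.

### 1.2. Contributions

- Under Assumption 1, we prove that $V_n/\sqrt n$ converges and give a formula for the limit. The upper bound is uniform over all instances of given dimensions.
- We deduce that swap regret, and every $\Phi$-regret with affine transformations and symmetric losses, has an exact minimax constant. We also obtain the second-order term of a class of games with incomplete information.
- We construct an approachable instance for which $V_n/\sqrt n$ does not converge.

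### 1.3. Related work on exact constants

Cover (1966) solved the game with two experts, where $V_n\sim\sqrt{n/(2\pi)}$. Drenska & Kohn (2020) treat any number of experts through a partial differential equation, with the convergence method of Barles & Souganidis (1991). That method requires a comparison principle for the limit equation. In our setting the equation involves $Z(A)$, which can be discontinuous in $A$ on an irregular set, so the usual comparison theorems do not apply.

For games with incomplete information (Aumann & Maschler, 1995), Mertens & Zamir (1976) found the limit in a class of games with two states. De Meyer (1996) treats a class of square games, assuming that an associated equation has a regular solution. Gensbittel (2013) studies limits of martingale problems whose reward depends only on the law of the increments.

Three of our steps are known techniques. The dual game is that of Aumann & Maschler (1995), used for regret by Abernethy et al. (2009). The lower bound is the test-function argument of Barles & Souganidis (1991). The idea of mollifying a supersolution to bound a discrete scheme is due to Krylov (2000). What is new is the choice of the mollifier, and the control of the fixed points over its support.

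## 2. Constant and Results

Assumption 1 is in force everywhere except in Theorem 2 and its proof.

### 2.1. Dual Game

Let $\mathcal P(A)$ be the set of finitely supported laws of pairs $(\ell,A')\in L\times Q$ with $\mathbb E A'=A$. Define $W_0=0$ and
$$
W_{n+1}(A)=\sup_{\mathcal P(A)}\ \min_{x\in X}\ \mathbb E\big[\langle\ell,A'x\rangle+W_n(A')\big]. \tag{1}
$$
Unrolling this recursion, $W_n(A)$ is the supremum of $\mathbb E\sum_{t\le n}g_t$ over all *plans* from $A$. A plan is a finitely supported process $(\ell_t,A_t)$ in $L\times Q$, with natural filtration $(\mathcal F_t)$, such that $(A_t)$ is a martingale and $A_0=A$. Its gain at stage $t$ is
$$
g_t=\min_{x\in X}\mathbb E\big[\langle\ell_t,A_tx\rangle\mid\mathcal F_{t-1}\big].
$$

**Lemma 1.** The supremum and the minimum in (1) can be exchanged. The function $W_n$ is concave, $0\le W_n\le\sqrt n$, and $V_n=\sup_QW_n$.

The proof is in Appendix A.

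### 2.2. Asymptotic Lower Bound

By Alexandrov's theorem, a concave function $\psi$ on $\operatorname{ri}Q$ has a second-order Taylor expansion at almost every point. Its Hessian $\psi''$ is the density of the absolutely continuous part of its distributional Hessian, which is a negative semidefinite measure (Evans & Gariepy, 1992, Chapter 6).

**Definition 1.** A concave function $\psi:\operatorname{ri}Q\to[0,\infty)$ is *admissible* if for almost every $A$ there exists $x\in Z(A)$ such that
$$
\|Bx\|^2\ \le\ -\psi(A)\,\psi''(A)[B,B]\qquad\text{for all }B\in E. \tag{2}
$$
The constant of the instance is
$$
c_*=\inf\{\,\sup\psi:\ \psi\text{ admissible}\,\}.
$$

By rescaling $B$, condition (2) is equivalent to
$$
\|Bx\|\le\tfrac12\psi(A)-\tfrac12\psi''(A)[B,B]\qquad\text{for all }B\in E. \tag{3}
$$
This is jointly convex in $(x,\psi)$, so $c_*$ is the value of a convex problem.

**Proposition 1.** The function $\psi_*=\liminf_n W_n/\sqrt n$ is admissible.

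The proof is in Appendix B.

### 2.3. Asymptotic Upper Bound

We extend an admissible $\psi$ to the boundary of $Q$ by its upper limit.

**Proposition 2.** For every $\varepsilon>0$ there exists $n_0$, depending only on $\varepsilon$, $d$ and $p$, such that for all $n\ge n_0$, all admissible $\psi$ and all $A\in Q$,
$$
W_n(A)\le\big((1+\varepsilon)\psi(A)+\varepsilon\big)\sqrt n .
$$

The proof is in Appendices C and D, and we only outline it here. Let $D_t=A_t-A_{t-1}$ be a step of a plan, and let $x$ satisfy (2) at $A_{t-1}$. For every $\lambda>0$, the gain $g_t$ is at most the conditional expectation of
$$
\|D_tx\|\le\frac{\psi(A_{t-1})}{2\lambda}-\frac\lambda2\,\psi''(A_{t-1})[D_t,D_t].
$$
If $\psi''$ were constant along the step, the last term would average to $\lambda$ times the expected decrease of $\psi$. With $\lambda\approx\sqrt{n-t}$, the sum would telescope to $\sqrt n\,\psi(A_0)$. But $\psi''$ has no continuity, and we need two further arguments.

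**Smoothing by the plan itself.** We cut time into blocks, and in each block we average $\psi$ over a region much wider than one step. A fixed kernel would be too costly at the kinks of $\psi$, and would not fit inside $Q$. We instead build the kernel from the law of the displacement of the plan over the block. By concavity, changing the kernel between blocks then costs nothing.

**Finding a stable scale.** After averaging, the action is a mixture of fixed points of nearby comparators. It is not a fixed point of $A_{t-1}$, and the resulting error could be larger than the main term. We show by counting that at some scale the nearly optimal actions of both players rarely change. At that scale, bilinearity forces the plan to move in directions for which nature cannot exploit the error.

### 2.4. Main Results

**Theorem 1.** Under Assumption 1, $W_n/\sqrt n$ converges pointwise on $\operatorname{ri}Q$ to the smallest admissible function, and
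$$
\lim_{n\to\infty}\frac{V_n}{\sqrt n}=c_* .
$$
Moreover, $V_n\le(c_*+\varepsilon_n)\sqrt n$ for a sequence $\varepsilon_n\to0$ that depends only on $d$ and $p$. Finally, $c_*>0$ unless one action belongs to every $Z(A)$, in which case $V_n=0$.

*Proof.* Proposition 2 gives $\limsup_nW_n/\sqrt n\le\psi$ for every admissible $\psi$. By Proposition 1 this applies to $\psi_*$. Hence the limit exists and is the smallest admissible function, and $c_*=\sup\psi_*\le1$.

Since $V_n=\sup W_n$, we have $\liminf_nV_n/\sqrt n\ge c_*$. Proposition 2 gives $V_n\le(c_*+2\varepsilon)\sqrt n$ for $n\ge n_0$.

If $c_*=0$, then (2) holds with $\psi=0$ at some $A$. The corresponding $x$ satisfies $Ax=0$ and $Bx=0$ for all $B\in E$, so it lies in $Z(A')$ for every $A'\in Q$. Playing it at every stage gives $V_n=0$. ∎

**Theorem 2.** There is an approachable instance with $\liminf_nV_n/\sqrt n=0$ and $\limsup_nV_n/\sqrt n>0$.

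The proof is in Appendix E.

## 3. Examples

Rescaling an instance multiplies $V_n$ and the admissible functions by the same factor, so we ignore the normalisation in this section.

**Two experts.** The objectives are $\ell\,(x-q)$ with $x,q\in[0,1]$ and $\ell\in[-1,1]$. Condition (2) reads $-\psi\psi''\ge1$. Let $\psi_0(q)$ be the standard normal density at its $q$-quantile. It satisfies $-\psi_0\psi_0''=1$ and vanishes at both ends.

On a maximal interval where an admissible $\psi$ is below $\psi_0$, the difference $\psi-\psi_0$ would be concave with non-negative boundary values, which is impossible. Hence $\psi_*=\psi_0$, and we recover Cover's constant $1/\sqrt{2\pi}$.

**$\Phi$-regret and swap regret.** Let $\Phi$ be a family of affine maps of a compact convex set into itself (Gordon et al., 2008). Every map in its closed convex hull has a fixed point, so Theorem 1 applies for every symmetric loss set. It also applies to the improper families of Dann et al. (2024), as long as every map in the hull has a fixed point.

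For swap regret with $K$ actions (Blum & Mansour, 2007), losses in $[0,1]^K$ can be centred without changing the regret. The minimax swap regret is therefore $(c_K+o(1))\sqrt n$. Here $c_K$ is the least supremum of a non-negative concave function $\psi$ on the positive stochastic matrices such that, for almost every $P$ and every $B$ with zero row sums,
$$
\tfrac14\,\|\pi_P^\top B\|_1^2\le-\psi(P)\,\psi''(P)[B,B],
$$
where $\pi_P$ is the stationary distribution of $P$.

**Regularisers.** Consider the convex functions $\Omega$ on $\operatorname{ri}Q$ such that almost every $A$ has an $x\in Z(A)$ with $\|Bx\|^2\le\Omega''(A)[B,B]$ for all $B\in E$. Let $\omega$ be the infimum of their ranges $\sup\Omega-\inf\Omega$. Then
$$
\sqrt\omega\le c_*\le\sqrt{2\omega}.
$$
For the first inequality, take $\Omega=-c_*\psi_*$. For the second, take $\psi=\sqrt{2(\sup\Omega+\varepsilon-\Omega)}$, which satisfies $-\psi\psi''=\Omega''+\psi'\otimes\psi'$.

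Thus strong convexity in the local norm of a fixed point determines the constant up to $\sqrt2$. For external regret, a characterisation by regularisers is due to Srebro et al. (2011).

**Incomplete information.** Consider a finite zero-sum repeated game in which only the maximiser knows the state. Suppose that her actions come in pairs with opposite payoffs in every state, and that the non-revealing game has value zero for every prior.

Let $X$ be the simplex of the minimiser, $L$ the $\ell_1$ ball, and $A_q$ the mean payoff matrix under the prior $q$, with one row for each pair. We make $q\mapsto A_q$ injective by appending columns that record $q$ and padding $x$ with zeros. In (1) we can replace $\ell$ by a random vertex of $L$, and then, by concavity, $A'$ by its conditional mean given that vertex. This is the recursive formula of Aumann & Maschler (1995), so $W_n(A_q)$ is the total value of the $n$-stage game.

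Theorem 1, applied to the smallest face containing $q$, shows that this value divided by $\sqrt n$ converges for every prior.

## 4. Open Questions in Approachability

Our results do not cover finite games without symmetry. The instance of Theorem 2 gives nature infinitely many extreme actions, each useful on its own range of horizons. We do not know whether finitely many actions can produce such oscillations, so the question of Sandomirskiy (2018) remains open for asymmetric games.

The sequence $\varepsilon_n$ in Theorem 1 comes from a counting argument and decreases very slowly. We do not know whether a polynomial error bound holds for all symmetric instances.

Finally, our upper bound goes through the dual game and does not provide an efficient strategy. It would be useful to know whether following the regularised leader, with a smoothed version of $-\psi_*$, attains $c_*$.

## A. Duality

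*Proof of Lemma 1.* The expectation in (1) is affine and continuous in $x$ on a compact convex set, and affine in the law. The minimax theorem (Fan, 1953) allows the exchange. Mixing two laws shows that $W_{n+1}$ is concave.

Define $U_0(S)=\max_{A\in Q}\langle A,S\rangle$ and $U_{n+1}(S)=\min_x\max_\ell U_n(S+\ell x^\top)$. Backward induction gives $V_n=U_n(0)$. We claim that
$$
U_n(S)=\sup_{A\in Q}\big\{\langle A,S\rangle+W_n(A)\big\}. \tag{4}
$$
This holds for $n=0$. If it holds for $n$, then
$$
U_{n+1}(S)=\min_x\ \sup_{\ell,A'}\big\{\langle A',S\rangle+\langle\ell,A'x\rangle+W_n(A')\big\}.
$$
Replace $(\ell,A')$ by a finitely supported law, exchange the minimum and the supremum, and group the laws by the value of $\mathbb EA'$. This gives (4) for $n+1$. So far we have not used Assumption 1.

The plan with $\ell_t=0$ gives $W_n\ge0$. For any plan, orthogonality of martingale increments gives
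$$
\mathbb E\sum_{t=1}^n|D_t|^2\le1. \tag{5}
$$
Choosing $x\in Z(A_{t-1})$ shows that $g_t\le\mathbb E[|D_t|\mid\mathcal F_{t-1}]$. Hence $W_n\le\sqrt n$ by the Cauchy–Schwarz inequality. ∎

## B. Lower Bound Proof

*Proof of Proposition 1.* The functions $W_n/\sqrt n$ are concave with values in $[0,1]$. They are therefore uniformly Lipschitz on compact subsets of $\operatorname{ri}Q$, and $\psi_*$ is concave.

**A test function.** Fix $\varepsilon>0$ and a point $A$ where $\psi_*$ has a second-order expansion. For $B\in E$ and $\tau>0$, let
$$
P(B)=\psi_*(A)+\psi_*'(A)B+\tfrac12\psi_*''(A)[B,B]-\varepsilon|B|^2,\qquad T(\tau,B)=\sqrt\tau\,P(B)-(\tau-1)^2 .
$$
On a small closed ball $\mathcal B\subset E$ centred at $0$, we have $\psi_*(A+B)\ge P(B)+\varepsilon|B|^2/2$.

Restrict $n$ to a subsequence along which $W_n(A)/\sqrt n\to\psi_*(A)$. Let $(j_n,B_n)$ minimise
$$
W_j(A+B)/\sqrt n-T(j/n,B)
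$$
over the integers $j\in[n/2,2n]$ and $B\in\mathcal B$. The choice $(n,0)$ shows that the minimum is at most $o(1)$. If $(j_n/n,B_n)\to(\tau,B)$ along a subsequence, the uniform Lipschitz property shows that the lower limit of the minimum is at least $\sqrt\tau\,\varepsilon|B|^2/2+(\tau-1)^2$. Hence $(j_n/n,B_n)\to(1,0)$.

Write $j=j_n$ and $\hat A=A+B_n$. For a fixed $B\in E$ and large $n$, compare the minimiser with the two points $(j-1,B_n\pm B/\sqrt n)$. A Taylor expansion of $T$ gives
$$
W_j(\hat A)-\frac12\sum_\pm W_{j-1}\Big(\hat A\pm\frac B{\sqrt n}\Big)\le\frac{\frac12\psi_*(A)-\frac12\psi_*''(A)[B,B]+\varepsilon|B|^2+o(1)}{\sqrt n}. \tag{6}
$$

**The limit action.** By Lemma 1, there exists $x_n\in X$ such that
$$
\mathbb E\big[\langle\ell,A'x_n\rangle+W_{j-1}(A')\big]\le W_j(\hat A)\qquad\text{for every law in }\mathcal P(\hat A).
$$
Let $x$ be a limit point of $(x_n)$. The point masses at $(\ell,\hat A)$, together with (6) for $B=0$, give $\|\hat Ax_n\|=O(n^{-1/2})$. Thus $x\in Z(A)$.

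By the symmetry of $L$, we may also use the uniform law on $(\ell,\hat A+B/\sqrt n)$ and $(-\ell,\hat A-B/\sqrt n)$. It shows that $\langle\ell,Bx_n\rangle/\sqrt n$ is at most the left side of (6). Therefore
$$
\|Bx\|\le\tfrac12\psi_*(A)-\tfrac12\psi_*''(A)[B,B]+\varepsilon|B|^2\qquad\text{for all }B\in E .
$$
Letting $\varepsilon\to0$ and using the compactness of $Z(A)$ gives (3). ∎

## C. Smoothing by a Martingale

The next lemma provides a parallelepiped that is less spread out than the final value of a martingale, but large compared with most of its steps.

**Lemma 2.** Let $M_0=0,M_1,\dots,M_k$ be a finitely supported martingale in $E$. Let $E'$ be the span of the values of $M_k$, and $m'$ its dimension. There is a linear bijection $\zeta:\mathbb R^{m'}\to E'$ with the following properties.

1. For $u\in[-1,1]^{m'}$, the point $\zeta(u)$ is a convex combination of values of $M_k$, and $\nu(\zeta(u))\le\mathbb E\nu(M_k)$ for every seminorm $\nu$.
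2. If $u$ is uniform on $[-1,1]^{m'}$, then $\mathbb Eh(\zeta(u))\ge\mathbb Eh(M_k)$ for every concave function $h$.
3. For every $y>0$,
$$
\mathbb P\Big(\sum_{i=1}^k\big|\zeta^{-1}(M_i-M_{i-1})\big|_\infty^2>y^2\Big)\le\frac{6m^{5/2}}y .
$$

*Proof.* The case $m'=0$ is trivial. Otherwise, consider the symmetric compact convex set
$$
\mathcal Z=\{\mathbb E[\chi M_k]:\ |\chi|\le1,\ \mathbb E\chi=0\},
$$
where $\chi$ ranges over random variables. For a linear form $\theta$, let $\sigma$ be the sign of $\theta(M_k)$. The choice $\chi=(\sigma-\mathbb E\sigma)/2$ gives
$$
\max_{\mathcal Z}\theta\ge\tfrac12\,\mathbb E|\theta(M_k)| .
$$
In particular $\mathcal Z$ spans $E'$.

Choose $v_1,\dots,v_{m'}\in\mathcal Z$ with maximal determinant in absolute value, and let $\theta_1,\dots,\theta_{m'}$ be the dual basis. By Cramer's rule, $|\theta_a|\le1$ on $\mathcal Z$. Hence $\mathbb E|\theta_a(M_k)|\le2$.

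Write $v_a=\mathbb E[\chi_aM_k]$, and set $\zeta(u)=\frac1m\sum_au_av_a$ and $\chi_u=\frac1m\sum_au_a\chi_a$. On the cube we have $|\chi_u|\le1$, the variable $1+\chi_u$ is a probability density, and
$$
\zeta(u)=\mathbb E[\chi_uM_k]=\mathbb E[(1+\chi_u)M_k].
$$
This proves the first claim. Jensen's inequality gives $h(\zeta(u))\ge\mathbb E[(1+\chi_u)h(M_k)]$, and averaging over $u$ proves the second.

Each $M_i$ takes values in $E'$. For a real martingale $(Y_i)$ started at $0$, the weak-type inequality of Burkholder (1973, Theorem 3.1) states that
$$
\mathbb P\Big(\sum_{i\le k}(Y_i-Y_{i-1})^2>z^2\Big)\le\frac{3\,\mathbb E|Y_k|}z .
$$
Since $|\zeta^{-1}(B)|_\infty^2\le m^2\sum_a\theta_a(B)^2$, the third claim follows by applying it to each $\theta_a(M_i)$ with $z=y/m^{3/2}$. ∎

## D. Upper Bound Proof

We prove Proposition 2. Fix $\delta\le1/2$ such that $1/\delta$ is an integer, and let $\gamma=\delta^7$. The letter $C$ denotes constants that depend only on $d$ and $p$.

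### D.1. Reduction to a smooth function

Let $\psi$ be admissible. Let $x(A)$ be the action of smallest norm in $Z(A)$ that satisfies (2). It is a measurable function, defined almost everywhere.

Let $\xi$ be a random point with a smooth density, compactly supported in $\operatorname{ri}Q$. For $0<\rho\le1/(2n)$ and $A\in Q$, set $\tilde A=(1-\rho)A+\rho\xi$ and
$$
f(A)=\frac{\mathbb E\psi(\tilde A)}{1-\rho},\qquad \bar x(A)=\mathbb E\,x(\tilde A)\in X .
$$
The function $f$ is smooth, concave and non-negative on $Q$, and $\bar x$ is continuous. Dropping the singular part of the Hessian of $\psi$ gives $-f''(A)\succeq-(1-\rho)\mathbb E\psi''(\tilde A)$. From (2), the Cauchy–Schwarz inequality and $\tilde Ax(\tilde A)=0$, we obtain for all $A\in Q$ and $B\in E$,
$$
\|B\bar x(A)\|^2\le-f(A)f''(A)[B,B],\qquad |A\bar x(A)|\le2\rho\le\frac1n . \tag{7}
$$
Moreover, $\limsup_{\rho\to0}f(A)\le\psi(A)$. We will use no upper bound on the derivatives of $f$, so we can let $\rho\to0$ at the end.

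### D.2. Nearly optimal actions

Fix a plan of length $n$. We may suppose that $\mathbb E\sum_tg_t\ge0$. Define
$$
\bar\ell_t=\mathbb E[\ell_t\mid\mathcal F_{t-1}],\qquad s_t=-\min_{x\in X}\langle\bar\ell_t,A_{t-1}x\rangle .
$$
We have $s_t\ge0$ because $Z(A_{t-1})$ is non-empty. Since $g_t\le-s_t+\mathbb E[|D_t|\mid\mathcal F_{t-1}]$, inequality (5) gives
$$
\mathbb E\sum_{t=1}^ns_t\le\sqrt n. \tag{8}
$$

For $r>0$, consider the non-empty compact set
$$
G_r(A)=\Big\{(\ell,x)\in L\times X:\ \min_{x'\in X}\langle\ell,Ax'\rangle\ge-r,\ \ |Ax|\le r\Big\}.
$$
It increases with $r$, and $G_r(A)\subset G_{r+|A'-A|}(A')$. We measure distances between pairs by $|\ell-\ell'|+|x-x'|$.

Suppose that $(\ell,x)\in G_r(A)$ and $(\ell',x')\in G_r(A')$ are at distance at most $\gamma$. The definitions give
$$
\langle\ell',(A'-A)x\rangle\ge-2r,\qquad\langle\ell,(A'-A)x'\rangle\le2r .
$$
Both quantities are within $\gamma|A'-A|$ of $\langle\ell,(A'-A)x\rangle$. Hence
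$$
|\langle\ell,(A'-A)x\rangle|\le2r+\gamma|A'-A|. \tag{9}
$$

### D.3. A stable scale

Given a block length $k$ and an offset $0\le t_0<k$, let
$$
t_b=t_0+bk,\qquad N=\lfloor(n-t_0)/k\rfloor,\qquad R=\sqrt{k/n}.
$$
For $0\le b<N$, block $b$ consists of the stages $t_b<t\le t_{b+1}$. We attach to it the $\mathcal F_{t_b}$-measurable seminorm
$$
\nu_b(B)=\max\big\{|\langle\ell,Bx\rangle|:\ (\ell,x)\in G_{R/\gamma}(A_{t_b})\big\}\le|B| .
$$

**Lemma 3.** There exists $k_0$, depending only on $\delta$, $d$ and $p$, such that for $n\ge2k_0$ one can choose $k\in[\gamma^{-2},k_0]$ and $t_0$ with
$$
\sum_{b<N}\mathbb E\,\nu_b(A_{t_{b+1}}-A_{t_b})\le\frac{7\sqrt\gamma}R .
$$

*Proof.* Let $r_j=\gamma^{-2j}/\sqrt n$. Call $A$ *stable at level $j$* if every point of $G_{r_{j+1}}(A)$ is within $\gamma$ of $G_{r_j}(A)$.

For each level $j$ at which $A$ is unstable, choose a point of $G_{r_{j+1}}(A)$ at distance more than $\gamma$ from $G_{r_j}(A)$. The sets are nested, so these points are $\gamma$-separated. Their number is at most a packing number $\Pi$ that depends only on $\gamma$, $d$ and $p$.

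By averaging over $0\le j<\Pi/\gamma$, there is a level $j$ with
$$
\sum_{t=0}^n\mathbb P(A_t\text{ is unstable at level }j)\le\gamma(n+1)\le2\gamma n .
$$
Take $k=\gamma^{-4j-2}$, so that $r_j=\gamma R$ and $r_{j+1}=R/\gamma$. Choose $t_0$ so that the times congruent to $t_0$ modulo $k$ contribute at most $2\gamma n/k=2\gamma/R^2$ to this sum.

Write $\Delta_b=A_{t_{b+1}}-A_{t_b}$. Call block $b$ *good* if both of its endpoints are stable at level $j$ and $|\Delta_b|\le R/(2\gamma)$. Since $\sum_b\mathbb E|\Delta_b|^2\le1$, the expected number of other blocks is at most $(4\gamma+4\gamma^2)/R^2\le6\gamma/R^2$.

Consider a good block and a pair in $G_{R/\gamma}(A_{t_b})$. By stability, it is within $\gamma$ of some $(\ell,x)\in G_{\gamma R}(A_{t_b})$. Since $\gamma R+|\Delta_b|\le R/\gamma$, the pair $(\ell,x)$ also lies in $G_{R/\gamma}(A_{t_{b+1}})$. By stability again, it is within $\gamma$ of $G_{\gamma R}(A_{t_{b+1}})$. Applying (9) gives
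$$
\nu_b(\Delta_b)\le2\gamma R+2\gamma|\Delta_b| .
$$
We have $N\le1/R^2$ and $\sum_b\mathbb E|\Delta_b|\le1/R$, so the good blocks contribute at most $4\gamma/R$. By the Cauchy–Schwarz inequality, the others contribute at most $\sqrt{6\gamma}/R$. ∎

### D.4. Decomposition of the gain

Take the blocks of Lemma 3 and set $\kappa=\delta^{-3}/\sqrt k$. Since $\sqrt k\ge1/\gamma$, we have $\kappa\le\delta$.

In block $b$, condition on $\mathcal F_{t_b}$ and write $A=A_{t_b}$ and $M_i=A_{t_b+i}-A$. Let $\zeta$ be given by Lemma 2 for this martingale. For the stage $t=t_b+i$ and $u\in[-1,1]^{m'}$, define
$$
Y_t(u)=A+(1-\kappa)M_{i-1}+\kappa\,\zeta(u).
$$
This point is in $Q$, as a convex combination of $A_{t-1}$ and $A+\zeta(u)$.

Let $\mathbb E'$ denote the average over $u$ in the smaller cube $[-1+\delta,1-\delta]^{m'}$, and set
$$
x_t=\mathbb E'\,\bar x(Y_t(u)),\qquad f_t=\mathbb E'f(Y_t(u)),\qquad H_t=-\mathbb E'f''(Y_t(u)).
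$$
These quantities are $\mathcal F_{t-1}$-measurable. By (7) and the Cauchy–Schwarz inequality,
$$
\|Bx_t\|^2\le f_t\,H_t[B,B]\qquad\text{for all }B\in E. \tag{10}
$$

Call stage $t$ *short* if $|\zeta^{-1}(D_t)|_\infty\le\delta\kappa$, and *long* otherwise. Fewer than $2k$ stages lie outside the blocks, and each has gain at most $1$. In the blocks, we bound $g_t$ by choosing the action $x_t$. This gives
$$
\mathbb E\sum_{t=1}^ng_t\le2k+\underbrace{\mathbb E\sum_{t\text{ short}}\|D_tx_t\|}_{\Gamma_1}+\underbrace{\mathbb E\sum_{t\text{ long}}|D_t|}_{\Gamma_2}+\underbrace{\mathbb E\sum_t\langle\bar\ell_t,A_{t-1}x_t\rangle}_{\Gamma_3},
$$
where the three sums range over the stages in the blocks.

### D.5. Bounding $\Gamma_1$

**Inside a block.** Expectations in this paragraph are conditional on $\mathcal F_{t_b}$. For $B\in Q-A$, let $F(B)$ be the average of $f(A+(1-\kappa)B+\kappa\zeta(u))$ over the full cube. It is a smooth concave function.

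Let $t=t_b+i$ be short and let $s\in[0,1]$. Replacing $B=M_{i-1}$ by $B=M_{i-1}+sD_t$ amounts to translating the cube by at most $\delta$ in each coordinate. The translated cube contains the smaller one, and $-f''\succeq0$. Hence
$$
-F''(M_{i-1}+sD_t)\succeq(1-\kappa)^2(1-\delta)^{m'}H_t\succeq\beta H_t,\qquad\text{where }\beta=(1-\delta)^{m+2}.
$$
We apply Taylor's formula at the short stages and concavity at the long ones. The first-order terms have mean zero, so
$$
\frac\beta2\,\mathbb E\sum_{t\text{ short}}H_t[D_t,D_t]\le F(0)-\mathbb EF(M_k).
$$
Jensen's inequality gives $F(0)\le f(A)$. By concavity and the second claim of Lemma 2,
$$
\mathbb EF(M_k)\ge(1-\kappa)\,\mathbb Ef(A+M_k)+\kappa\,\mathbb E_uf(A+\zeta(u))\ge\mathbb Ef(A+M_k).
$$
Jensen's inequality also gives $\mathbb Ef_t\le f(A)$.

For $\lambda>0$, inequality (10) implies $\|D_tx_t\|\le\frac\lambda2H_t[D_t,D_t]+\frac{f_t}{2\lambda}$. Combining these bounds,
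$$
\beta\,\mathbb E\sum_{t\text{ short}}\|D_tx_t\|\le\lambda\big(f(A)-\mathbb Ef(A+M_k)\big)+\frac{kf(A)}{2\lambda}. \tag{11}
$$

**Summing over the blocks.** The sequence $a_b=\mathbb Ef(A_{t_b})$ is non-negative and non-increasing, and $a_0\le f(A_0)$. In block $b$ we use (11) with $\lambda_b=\sqrt{k(N-b)}$. For $b<N$ we have $\lambda_b-\lambda_{b+1}\ge k/(2\lambda_b)$ and $\lambda_b\ge\sqrt k$. Therefore
$$
\lambda_b(a_b-a_{b+1})+\frac{ka_b}{2\lambda_b}\le\lambda_ba_b-\lambda_{b+1}a_{b+1}+\sqrt k\,(a_b-a_{b+1}).
$$
The sum telescopes, and we obtain
$$
\Gamma_1\le\beta^{-1}\big(\sqrt n+\sqrt k\big)f(A_0).
$$

### D.6. Bounding $\Gamma_2$

A long stage has $|\zeta^{-1}(D_t)|_\infty^2>\delta^{-4}/k$. Apply the third claim of Lemma 2 with $y=1/\delta$. Except with probability $C\delta$, a block contains at most $\delta^2k$ long stages.

The expected total number of long stages is thus at most $C\delta n$. By (5) and the Cauchy–Schwarz inequality,
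$$
\Gamma_2\le C\sqrt{\delta n}.
$$

### D.7. Bounding $\Gamma_3$

For $t=t_b+i$, we have $A_{t-1}=Y_t(u)+\kappa(M_{i-1}-\zeta(u))$. By (7),
$$
\langle\bar\ell_t,A_{t-1}x_t\rangle\le\frac1n+\kappa\,e_t,\qquad\text{where }e_t=\mathbb E'\big|\big\langle\bar\ell_t,(M_{i-1}-\zeta(u))\,\bar x(Y_t(u))\big\rangle\big| .
$$
Let $\mu_t=|M_{i-1}|+\mathbb E[|M_k|\mid\mathcal F_{t_b}]$. By the first claim of Lemma 2, $\mu_t$ bounds both $|M_{i-1}-\zeta(u)|$ and $|Y_t(u)-A|$. Call stage $t$ *regular* if
$$
s_t+\mu_t+\frac1n\le\frac R\gamma .
$$

**Regular stages.** At such a stage,
$$
\min_{x\in X}\langle\bar\ell_t,Ax\rangle\ge-s_t-|M_{i-1}|\ge-\frac R\gamma,\qquad |A\,\bar x(Y_t(u))|\le\frac1n+\mu_t\le\frac R\gamma .
$$
Thus $(\bar\ell_t,\bar x(Y_t(u)))\in G_{R/\gamma}(A)$, and $e_t\le\nu_b(M_{i-1})+\mathbb E'\nu_b(\zeta(u))$. Each of these two terms has expectation at most $\mathbb E\nu_b(M_k)$, by Jensen's inequality and Lemma 2 respectively. By Lemma 3,
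$$
\kappa\,\mathbb E\sum_{t\text{ regular}}e_t\le2\kappa k\cdot\frac{7\sqrt\gamma}R=14\,\delta^{-3}\sqrt{\gamma n}.
$$

**Other stages.** Here we use $e_t\le\mu_t$. We have $\mathbb E\mu_t^2\le4\,\mathbb E|M_k|^2$, so (5) gives $\mathbb E\sum_t\mu_t^2\le4k$. Hence $\mathbb E\sum_t\mu_t\le2\sqrt{kn}=2nR$.

Together with (8) and $nR\ge\sqrt n\ge1$, this gives $\mathbb E\sum_t(s_t+\mu_t+1/n)\le4nR$. By Markov's inequality, the expected number of stages that are not regular is at most $4\gamma n$. Therefore
$$
\kappa\,\mathbb E\sum_{t\text{ not regular}}e_t\le\kappa\sqrt{4k}\,\sqrt{4\gamma n}=4\,\delta^{-3}\sqrt{\gamma n}.
$$

Since $\gamma=\delta^7$, we conclude that $\Gamma_3\le1+18\sqrt{\delta n}$.

### D.8. Summary

We add the three bounds, take the supremum over plans and let $\rho\to0$. For all $n\ge2k_0$ and $A\in Q$,
$$
W_n(A)\le(1-\delta)^{-m-2}\big(\sqrt n+\sqrt{k_0}\big)\,\psi(A)+C\sqrt{\delta n}+2k_0+1 .
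$$
Since $m\le dp$, Proposition 2 follows by choosing first $\delta$ small and then $n_0$ large. ∎

## E. An Instance Without a Limit

*Proof of Theorem 2.* We describe the instance with bi-affine objectives and without normalisation. Let $b_k=2^{-k^2}$ for $k\ge1$, and let $\alpha_k=b_k^2/8$.

The learner chooses $(s,z)$ with $|z|\le s\le1$. Nature chooses $(\sigma,b,v)$ in the convex hull of the compact set
$$
\big\{(\sigma,b,b^2):\ \sigma\in\{-1,1\},\ b\in\{0,b_1,b_2,\dots\}\big\}. \tag{12}
$$
The objectives are the convex combinations of the functions
$$
\sigma(es-z)+\frac v8\Big(\frac34-s\Big)-(q^2-2qb+v),\qquad e\in\{-1,1\},\quad q\in[0,1].
$$

We always have $v\ge b^2$. Given a combination of objectives, take $s=1$ and let $z$ be the mean of $e$. The payoff is then non-positive, so the instance is approachable. Also $V_n\ge0$, since nature can play $(0,0,0)$ and $q=0$ is allowed.

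By (4), the functions $U_n$ are convex. Nature therefore loses nothing by playing only points of (12), at which the last term is $-(q-b)^2$.

**Horizons with a large loss.** Let $\alpha=\alpha_k$ and $n=\alpha^{-2}$. Nature plays $b=b_k$ at every stage, with independent uniform signs $\sigma_t$. Let $y=\mathbb E\sum_t(1-s_t)$.

We have $\mathbb E|\sum_t\sigma_t|\ge\sqrt{n/2}$ by Khintchine's inequality, and $\mathbb E|\sum_t\sigma_t(1-s_t)|\le\sqrt y$ by orthogonality. Also $\mathbb E\sum_t\sigma_tz_t=0$. Taking $q=b_k$ and the better sign $e$, the expected loss of any learner is at least
$$
\sqrt{n/2}-\sqrt y+\alpha y-\frac{\alpha n}4\ \ge\ \sqrt{n/2}-\frac1{4\alpha}-\frac{\alpha n}4=\Big(\frac1{\sqrt2}-\frac12\Big)\sqrt n .
$$
Hence $\limsup_nV_n/\sqrt n\ge1/5$.

**Horizons with a small loss.** Let $n=1/(\alpha_k\alpha_{k+1})$. Write $b(t)$ for the value of $b$ at stage $t$. Call stage $t$ *high* if $b(t)\ge b_k$, and let $N$ be the number of high stages.

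The learner plays $s_t=1$ at the first stage and after each high stage, and $s_t=z_t=0$ otherwise. On the at most $N+1$ stages with $s_t=1$, she chooses $z_t\in[-1,1]$ by online gradient descent. For both signs $e$, this guarantees
$$
\sum_t\sigma_t(es_t-z_t)\le3\sqrt{N+1}.
$$

At a stage that is not high, the second term of the objective is at most $\alpha_{k+1}$. At a high stage, it is at most
$$
-\frac{\alpha_k}4+\frac{b(t)^2}8\,\mathbf 1\{s_t=0\}.
$$
If $t$ is high and $s_t=0$, then $t-1$ is not high, so $b(t-1)\le b(t)/2$. For every $q$, it follows that
$$
(q-b(t-1))^2+(q-b(t))^2\ge\frac{b(t)^2}8 .
$$
These pairs of stages are disjoint, so the third term of the objective cancels all the indicator terms. The loss is therefore at most
$$
3\sqrt{N+1}-\frac{\alpha_kN}4+\alpha_{k+1}n\le3+\frac9{\alpha_k}+\frac1{\alpha_k}\le\frac{13}{\alpha_k}.
$$
At these horizons $0\le V_n/\sqrt n\le13\sqrt{\alpha_{k+1}/\alpha_k}$, which tends to $0$. ∎
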